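# Learning and Proper Equilibrium in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the outcomes of patient Bayesian learning in signaling games when a sender's type can change during her life. An optimizing sender leaves almost all of her experiments with a signal to the types for whom that signal costs least. In generic games, when planning horizons and lifetimes have the same logarithmic order, the steady-state outcomes converge to exactly the proper equilibrium outcomes (Myerson, 1978) of the normal form that weights the sender's types equally. This holds for every regular prior and every irreducible Markov process for types, however persistent. For outcomes in which the receiver has strict on-path incentives, no restriction on horizons and lifetimes is needed. In Spence's job market with fine grids, learning selects the Riley outcome, again with no such restriction.

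## 1 Introduction

The predictions of a signaling model depend on what the receiver infers from signals that nobody is supposed to send. Fudenberg and He (2018) proposed deriving these inferences from learning. Young senders experiment, receivers observe which types do so, and off-path beliefs come to reflect the frequencies of the experiments. In their model a sender keeps one type for life, so her problem is a bandit that the Gittins index solves. They closed by asking what happens when types are temporary, in which case the bandit is restless and the index theorem does not apply.

The question matters because private information often changes. A firm's costs move, a borrower brings new projects to the bank, and a seller offers goods of varying quality. This paper answers it for every irreducible Markov process of types.

Every type learns the same thing from sending a given signal, but the types pay different prices for the lesson. A patient sender can wait until the price is lowest. We prove that she nearly always does, so the more costly uses of a signal become infinitely less frequent than the least costly ones. Myerson (1978) postulated this pattern for mistakes when he defined proper equilibrium. Here it follows from optimization, and in generic signaling games it is the only restriction that learning adds. In Spence's (1973) job market it selects the least-cost separating outcome of Riley (1979).

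These predictions differ from those of the permanent-type model, where the experimentation rates of different types can have finite ratios and can sustain pooling that D1 rejects (Fudenberg and He, 2026b). Any fixed irreducible type process, however slowly it moves, changes what sufficiently patient agents learn.

### 1.1 A Toy Example

Two types are equally likely. The signal **Out** gives both players 0. After **In**, payoffs are as follows, with the sender's listed first. Her payoffs are those of the toy example in Fudenberg and He (2018).

| signal: **In** | **Up** | **Down** |
|---|---|---|
| $\theta_H$ | $2,\ 1$ | $-2,\ 0$ |
| $\theta_L$ | $1,\ -3$ | $-3,\ 0$ |

The receiver is willing to play **Up** when $\theta_H$ has probability at least $3/4$. There are two Nash outcomes. In one, both types stay **Out**. In the other, $\theta_H$ enters, $\theta_L$ enters with probability $1/3$, and the receiver plays **Up** with probability $3/4$.

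Suppose receivers play **Down**, and let $L$ be the logarithm of the senders' planning horizon. With permanent types, the formula of Fudenberg and He (2026b) says that $\theta_H$ tries **In** about $L/\log2$ times and $\theta_L$ about $L/\log4$ times. Two thirds of entrants are then high types, which justifies **Down** and supports pooling.

Now let the type be redrawn each period. A trial of **In** costs about 2 when the type is high and about 3 when it is low. A low type can save one unit by postponing the trial until she is a high type, which takes two periods on average. The delay hurts only if **In** is in fact profitable. After a bounded number of failures this is too unlikely to outweigh the saving, however patient she is. The sender still makes on the order of $L$ trials, but all except boundedly many are made as $\theta_H$. Receivers learn this and switch to **Up**, so pooling cannot persist.

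In general games the sender does not know which type is cheapest, because that depends on the responses to all signals. Several experiments may compete for the same type's periods. Moreover, her policy is optimal only on average over her prior, while we need its behavior against the particular strategy that receivers use. Most of the proof deals with these three problems.

### 1.2 Outline and Overview of Results

Section 2 presents the model. Section 3 studies the exactly optimal policy of a single sender. Theorem 1 shows that in any initial $T$ periods within her planning horizon, she sends a signal as an unnecessarily costly type only $O(\log^2T)$ times, uniformly over receiver strategies.

Section 4 turns to populations. A signal that could benefit some type is sent at least on the order of $L$ times per lifetime. Only $O((\log L)^2)$ of these uses come from types that are not the cheapest, and receivers learn this.

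Section 5 derives the equilibrium implications. Theorem 2 shows that learning leads to what we call least-cost equilibria, and Theorem 3 gives a converse. Theorem 4, the main result, identifies the learning outcomes of generic games with the proper equilibrium outcomes. Theorem 5 treats the job market.

### 1.3 Related Work

The steady-state framework is due to Fudenberg and Levine (1993). For permanent types, Fudenberg and He (2018, 2020) gave necessary conditions and some sufficient conditions for an outcome to arise from patient learning. Fudenberg and He (2026a) proved convergence to Nash equilibrium at any relative rates of patience and lifetime. The closest paper is Fudenberg and He (2026b). It characterizes the learning outcomes of generic signaling games with permanent types, when horizons are proportional to lifetimes, through Kullback–Leibler information numbers. Its analysis of senders uses the Gittins index, and it selects a different set of outcomes from ours. Dekel, Fudenberg, and Levine (2004) showed that the distinction between fixed and redrawn types matters for self-confirming equilibrium.

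Clark and Fudenberg (2021) obtained a refinement close to D1 from learning with cheap talk and initially trusting receivers. We use neither feature. Nöldeke and Samuelson (1997) and Jacobsen, Jensen, and Sloth (2001) studied selection in signaling games with exogenous belief perturbations or trembles.

The idea of buying information where it is cheap has precedents. Clark, Fudenberg, and He (2022) observed that a dominated action may be the cheapest of several equally informative experiments, and constructed priors under which it sustains an equilibrium. Wang, Kulkarni, and Poor (2005) and Wu, Guo, and Liu (2018) designed bandit algorithms that explore in favorable contexts. We show that the Bayes-optimal policy must behave in this way, and we derive the resulting equilibrium selection. To pass from subjective to objective statements, we use the posterior mass near the truth, as do Fudenberg and Levine (1993) and Fudenberg and He (2026a).

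## 2 Model

### 2.1 Signaling Game Notation

The sets of types $\Theta$, signals $S$, and actions $A$ are finite. The type distribution $\lambda$ has full support. The sender ("she") and the receiver ("he") have payoffs $u_1(\theta,s,a)$ and $u_2(\theta,s,a)$.

A sender strategy is $\pi_1\in\Pi_1=\Delta(S)^\Theta$, and $\pi_1(s)=\sum_\theta\lambda(\theta)\pi_1(s|\theta)$ is the total probability of $s$. A receiver strategy is $\alpha=(\alpha_s)\in\Pi_2=\Delta(A)^S$. The *outcome* of a profile is the distribution it induces on $\Theta\times S\times A$. We write $\mathrm{BR}(\mu,s)$ for the receiver's pure best responses to $s$ under belief $\mu$.

Put $u_1(\theta,s,\alpha)=\sum_a\alpha_s(a)u_1(\theta,s,a)$ and $\bar u(\theta,s)=\max_a u_1(\theta,s,a)$. Define the *value*, *cost*, and *excess cost* by

$$
\begin{aligned}
v(\theta,\alpha)&=\max_s u_1(\theta,s,\alpha),\\
c(\theta,s,\alpha)&=v(\theta,\alpha)-u_1(\theta,s,\alpha),\\
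e(\theta,s,\alpha)&=c(\theta,s,\alpha)-\min_{\theta'}c(\theta',s,\alpha).
\end{aligned}
$$

Signal $s$ is *live* at $\alpha$ if $\bar u(\theta,s)>v(\theta,\alpha)$ for some $\theta$.

### 2.2 Learning by Individual Agents

Agents survive each period with probability $\gamma\in(0,1)$ and discount by $\delta\in(0,1]$. Write

$$\beta=\delta\gamma,\qquad\varepsilon=1-\beta,\qquad L=\log(1/\varepsilon).$$

A sender's type $\theta_t$ at age $t$ follows an irreducible Markov chain $Q$ with stationary distribution $\lambda$, and $\theta_0\sim\lambda$. The chain is independent of everything else. She knows $Q$ and sees $\theta_t$ before choosing her signal $s_t$. Let $H\ge1$ bound the expected time until the chain next visits $\theta'$ when it starts from $\theta$, for all $\theta$ and $\theta'$.

After each match, both agents observe its type, signal, and action. Each believes that the opposing population's aggregate strategy is constant but unknown. Senders have a common prior on $\Pi_2$. Receivers know $\lambda$ and have a common prior on $\Pi_1$.

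**Definition 1.** The priors are *regular* if the senders' prior is independent across signals, the receivers' prior is independent across types, and each marginal density is a Dirichlet density times a continuous, strictly positive function on the closed simplex.

We assume regular priors throughout. Fudenberg and He (2018) impose this boundary condition on receivers, and we impose it on senders too.

Agents maximize expected $\beta$-discounted payoffs. A sender's history $y$ lists her past signals and the responses to them, and $n_s(y)$ counts the uses of $s$. For each $(\delta,\gamma)$, fix any optimal policy mapping her history and current type to a signal. A receiver's action does not affect what he observes, so he best responds to his current belief. Fix any such deterministic policy.

### 2.3 Random Matching and Aggregate Play

Each population has unit mass, newborns replace those who die, and matching is uniform. The share of agents of age $t$ is $(1-\gamma)\gamma^t$.

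Let $\mathbb P_\alpha$ be the law of a sender's experience against $\alpha$, ignoring death. We construct it by drawing, independently for each $s$, an i.i.d. sequence from $\alpha_s$. The $n$-th use of $s$ receives the $n$-th entry. The expected number of times in her life that she sends $s$ as type $\theta$ is

$$\mathcal N_\alpha(\theta,s)=\sum_{t\ge0}\gamma^t\,\mathbb P_\alpha(\theta_t=\theta,\ s_t=s).$$

The *aggregate sender response* is $\mathscr R_1[\alpha](s|\theta)=(1-\gamma)\mathcal N_\alpha(\theta,s)/\lambda(\theta)$. The *aggregate receiver response* $\mathscr R_2[\pi_1](a|s)$ is the probability that a receiver who has faced $\pi_1$ would answer $s$ with $a$, averaged over ages. Both maps are uniform limits of polynomials, so they are continuous.

## 3 Senders' Optimal Policies and the Cost of Experiments

In Sections 3 and 4 and their proofs, we normalize $u_1$ to $[0,1]$ by one positive affine transformation common to all types. Let $|\cdot|$ denote total variation distance on $\Delta(A)$, and let $\|\alpha-\alpha'\|=\max_s|\alpha_s-\alpha'_s|$. Then $u_1$, $c$, and $e$ are Lipschitz in $\alpha$ with constants 1, 2, and 4.

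The letter $C$ denotes positive constants that may change from line to line. They may depend on the game, the priors, $Q$, and the fixed tolerances $\eta,\rho,\xi,B$. They never depend on $\alpha$, $\delta$, $\gamma$, the history, or the parameters $N,T,p,\kappa$ used below.

### 3.1 The Sender's Problem

Write $\mathbb P$ and $\mathbb E$ for the sender's subjective probability and expectation, and $\tilde\alpha$ for the unknown receiver strategy. Put

$$\bar c(\theta,s,y)=\mathbb E[c(\theta,s,\tilde\alpha)\mid y],\qquad w(y)=\max_\theta\min_s\bar c(\theta,s,y).$$

Thus $w(y)$ bounds the one-period loss from acting on current information instead of full information.

The sender cannot affect $v(\theta_t,\tilde\alpha)$, so she minimizes $\mathbb E\sum_t\beta^tc(\theta_t,s_t,\tilde\alpha)$. Let $R(y,\theta)\ge0$ be the minimum from state $(y,\theta)$. Let $y\oplus s$ be $y$ with one more random response to $s$. The *information value* of $s$ is

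$$b(\theta,s,y)=\beta\sum_{\theta'}Q(\theta,\theta')\big(R(y,\theta')-\mathbb E[R(y\oplus s,\theta')\mid y]\big).$$

It is nonnegative because information can be ignored. The *optimality gap* of $s$ is

$$G(\theta,s,y)=\bar c(\theta,s,y)+\beta\sum_{\theta'}Q(\theta,\theta')\,\mathbb E[R(y\oplus s,\theta')\mid y]-R(y,\theta).$$

By the Bellman equation, $G\ge0$, with equality at the chosen signal. Moreover, $G$ equals $\bar c-b$ minus the minimum of $\bar c-b$ over signals. Hence

$$G(\theta,s,y)\ge\bar c(\theta,s,y)-b(\theta,s,y)-w(y).\tag{1}$$

### 3.2 Two Bounds on the Value of Information

An observation is worth no more than its lowest price plus the cost of waiting for that price.

**Lemma 1.** *For all $\theta,s,y$, we have $b(\theta,s,y)\le\min_{\theta'}\bar c(\theta',s,y)+2Hw(y)$. Consequently,*

$$G(\theta,s,y)\ge\bar c(\theta,s,y)-\min_{\theta'}\bar c(\theta',s,y)-3Hw(y).\tag{2}$$

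*Proof.* Fix types $\theta'$ and $\theta''$, and consider the following policy from $(y,\theta'')$. Wait until the type is $\theta'$ and send $s$. Wait again until the type is $\theta''$. Then follow the optimal policy for $y\oplus s$. While waiting, send a signal that minimizes $\bar c(\theta_t,\cdot,y)$ and discard the response.

There are at most $2H$ waiting periods in expectation. Conditional on the path of types, each has expected cost at most $w(y)$. Discounting only reduces nonnegative costs, so

$$R(y,\theta'')\le2Hw(y)+\bar c(\theta',s,y)+\mathbb E[R(y\oplus s,\theta'')\mid y].$$

This proves the first claim, and (1) gives the second. ∎

Lemma 1 says little when $w(y)$ is large, and the sender might conceivably do most of her experiments at such histories. To rule this out, we evaluate her choices from the viewpoint of a better-informed observer. The observer sees all that she sees, together with $N$ additional responses to each signal, drawn independently given $\tilde\alpha$. Let $y_t^+$ be the observer's history.

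**Lemma 2.** *Starting from any state $(y,\theta)$, the sender's optimal policy satisfies*

$$\mathbb E\sum_{t\ge0}\beta^tG(\theta_t,s_t,y_t^+)\le|S|N+H.$$

*Proof.* Conditional on the observer's information at $t$, the expectation of

$$c(\theta_t,s_t,\tilde\alpha)+\beta R(y_{t+1}^+,\theta_{t+1})-R(y_t^+,\theta_t)$$

is $G(\theta_t,s_t,y_t^+)$. The sum therefore telescopes to $R(y,\theta)-\mathbb E R(y_0^+,\theta)$. The sender could acquire equivalent data by sending each signal $N$ times, wait for type $\theta$ to recur, and then behave optimally given those data. Each period costs at most 1, so the difference is at most $|S|N+H$. ∎

### 3.3 Costly Experiments Are Rare

For $\eta\in(0,1]$, let $M_T$ be the number of periods $t<T$ in which $e(\theta_t,s_t,\alpha)\ge\eta$.

**Theorem 1.** *For each $\eta\in(0,1]$ there are $q>1$ and $C$ such that, for all $\beta\ge1/2$, $\alpha\in\Pi_2$, and $T\ge1$,*

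$$\big(\mathbb E_\alpha M_T^q\big)^{1/q}\le C(1+\varepsilon T)\log^2(T+1).$$

The proof uses the elementary posterior estimates collected in Lemma A.1.

*Proof.* **Step 1: A subjective bound.** Set $\xi=\eta/(56H)$, and let $\hat\alpha_t$ be the empirical response frequencies in $y_t^+$. By Lemma A.1(b), once $N$ exceeds a constant,

$$\mathbb E[\|\tilde\alpha-\hat\alpha_t\|\mid y_t^+]\le\xi,\qquad\mathbb P(\|\tilde\alpha-\hat\alpha_t\|>\xi\mid y_t^+)\le Ce^{-N/C}.$$

So $\bar c(\cdot,\cdot,y_t^+)$ is within $2\xi$ of $c(\cdot,\cdot,\hat\alpha_t)$, and $w(y_t^+)\le2\xi$. If $e(\theta_t,s_t,\tilde\alpha)\ge\eta/2$ and $\|\tilde\alpha-\hat\alpha_t\|\le\xi$, then (2) gives $G(\theta_t,s_t,y_t^+)\ge\eta/2-14H\xi=\eta/4$.

Define $\chi_t=\mathbb P(e(\theta_t,s_t,\tilde\alpha)\ge\eta/2\mid y_t,\theta_t)$. Since $\beta^t\ge1/4$ for $t\le1/\varepsilon$, Lemma 2 shows that from any state, and for any $\ell\le\min\{T,1/\varepsilon\}$,

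$$\mathbb E\sum_{t<\ell}\chi_t\le\frac{16}{\eta}(|S|N+H)+CTe^{-N/C}.$$

Take $N$ to be a large multiple of $\log(T+1)$ and divide time into such blocks. From any state, the expected sum of the next $T$ terms $\chi_t$ is then at most $K=C(1+\varepsilon T)\log(T+1)$.

**Step 2: An exponential tail.** Let $Y=\sum_{t<T}\chi_t$, starting from birth. As in Khas'minskii's lemma, successive conditioning gives

$$\mathbb E Y^m\le m!\sum_{t_1\le\dots\le t_m<T}\mathbb E[\chi_{t_1}\cdots\chi_{t_m}]\le m!\,K^m.$$

Therefore $\mathbb E\exp(Y/(2K))\le2$.

**Step 3: The true law.** By Lemma A.1(a), the likelihood ratio of $\mathbb P_\alpha$ to $\mathbb P$ over $T$ periods is at most $C(T+1)^C$. Hence $\mathbb P_\alpha(Y>2Kx)\le C(T+1)^Ce^{-x}$. Every fixed $L^m(\mathbb P_\alpha)$ norm of $Y$ is thus $O(K\log(T+1))$.

Let $X=\sup_t1/\mathbb P(\|\tilde\alpha-\alpha\|\le\eta/8\mid y_t)$. In each period counted by $M_T$ we have $\chi_t\ge1/X$, so $M_T\le XY$. Lemma A.1(e) and independence across signals give $\mathbb E_\alpha X^{1+\eta/16}\le C$. Hölder's inequality completes the proof, with $q=1+\eta/32$. ∎

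## 4 The Aggregate Sender and Receiver Responses

### 4.1 The Aggregate Sender Response

At $T=1/\varepsilon$, Theorem 1 gives a bound of order $L^2$, which can exceed the total number of experiments. But after polynomially many periods in $L$, the sender usually knows enough for Lemma 1 to apply directly. Using Theorem 1 only until then reduces the bound to order $(\log L)^2$.

**Lemma 3.** *Fix $\eta\in(0,1]$ and $B>0$. There are $C,\zeta>0$ and $\beta_0<1$ such that the following hold for all $\alpha,\theta,s$ whenever $\beta\ge\beta_0$.*

*(i) If $c(\theta,s,\alpha)\ge\eta$, then $(1-\gamma)\mathcal N_\alpha(\theta,s)\le\varepsilon^{1/9}$.*

*(ii) If $\bar u(\theta,s)\ge v(\theta,\alpha)+\eta$, then $\sum_{\theta'}\mathcal N_\alpha(\theta',s)\ge L/C$.*

*(iii) If $e(\theta,s,\alpha)\ge\eta$ and $1-\gamma\ge\varepsilon^{1+\zeta}$, then $\mathcal N_\alpha(\theta,s)\le C(\log L)^2$.*

*(iv) The bound in (iii) holds without the restriction on $\gamma$ if there are a signal $s^\circ$ and a number $v^\circ$ such that*

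$$\alpha_{s^\circ}\{a:u_1(\theta,s^\circ,a)<v^\circ\}\le B(1-\gamma),\qquad v^\circ-u_1(\theta,s,\alpha)\ge\min_{\theta'}c(\theta',s,\alpha)+\eta.$$

The proof is in Appendix A.2. The extra hypotheses in (iii) and (iv) address senders who abandon their best signal after bad luck and then use another one for life. In (iii), lifetimes are too short for these rare senders to matter. In (iv), there is too little noise after $s^\circ$ to produce enough of them.

### 4.2 The Aggregate Receiver Response

Receivers learn who sends a signal if they expect to see it many times. The following is a variant of results in Fudenberg, He, and Imhof (2017) and Fudenberg and He (2018). Appendix A.3 gives a proof.

**Lemma 4.** *Let $\gamma_k\to1$, let $\pi_1^k(s)/(1-\gamma_k)\to\infty$, and suppose that the Bayes beliefs after $s$ under $\pi_1^k$ converge to $\mu$. Then the probability that $\mathscr R_2[\pi_1^k]$ assigns to actions outside $\mathrm{BR}(\mu,s)$ after $s$ tends to zero. If $\liminf_k\pi_1^k(s)>0$, this probability is $O(1-\gamma_k)$.*

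## 5 Steady State Implications for Aggregate Play

### 5.1 Steady States and Their Limits

A *steady state* at $(\delta,\gamma)$ is a profile with $\pi_1=\mathscr R_1[\alpha]$ and $\alpha=\mathscr R_2[\pi_1]$. One exists by Brouwer's theorem.

**Definition 2.** A *learning limit* is a limit of steady states along a sequence $(\delta_k,\gamma_k)\to(1,1)$. The sequence is *log-balanced* if $\log(1-\delta_k\gamma_k)/\log(1-\gamma_k)\to1$. A profile is *patiently stable* if it is an iterated limit of steady states, first along $\gamma\to1$ and then along $\delta\to1$.

Log-balanced sequences include those with $\delta_k=1$ and all the balanced sequences of Fudenberg and He (2026b). Patient stability is the limit used in Fudenberg and He (2018). By a diagonal argument, every patiently stable profile is a learning limit.

### 5.2 Least-Cost Equilibrium and Proper Equilibrium

**Definition 3.** A *least-cost equilibrium* is a Nash equilibrium $(\pi_1,\alpha)$ together with beliefs $(\mu_s)$, given by Bayes' rule on the path, such that for every $s$,

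$$\operatorname{supp}\alpha_s\subseteq\mathrm{BR}(\mu_s,s),\qquad\operatorname{supp}\mu_s\subseteq\arg\min_\theta c(\theta,s,\alpha).$$

Thus $(\mu_s,\alpha_s)$ is a Nash equilibrium of the bimatrix game $\Gamma_s$ in which a "selector" picks $\theta$ and earns $u_1(\theta,s,a)-v(\theta,\alpha)$, while the receiver picks $a$ and earns $u_2(\theta,s,a)$. The values $v(\theta,\alpha)$ are held fixed in $\Gamma_s$.

In the *equal-weight normal form* of the signaling game, the sender chooses $f:\Theta\to S$ and the receiver chooses $g:S\to A$. Their payoffs are

$$\sum_\theta u_1\big(\theta,f(\theta),g(f(\theta))\big)\quad\text{and}\quad\sum_\theta\lambda(\theta)\,u_2\big(\theta,f(\theta),g(f(\theta))\big).$$

For uniform $\lambda$ this is the usual normal form, up to scale. For any $\lambda$ it has the usual Nash equilibria. A totally mixed profile is *$\omega$-proper* if, whenever one pure strategy earns strictly less than another, it has at most $\omega$ times the other's probability. A *proper equilibrium* is a limit of such profiles as $\omega\to0$. Below, "proper" always refers to this normal form.

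The converse results need a standard nondegeneracy condition. For a nonempty $O\subseteq S$, consider an auxiliary system with the following agents.

- Each type $\theta$ chooses $x_\theta\in\Delta(O)$. Her payoff from $s$ is $u_1(\theta,s,\alpha)$. Put $v^O_\theta=\sum_{s\in O}x_\theta(s)u_1(\theta,s,\alpha)$.
- For each $s\notin O$, a selector chooses $\mu_s\in\Delta(\Theta)$. Its payoff from $\theta$ is $u_1(\theta,s,\alpha)-v^O_\theta$.
- For each $s\in S$, a responder chooses $\alpha_s$. His payoff from $a$ is $\sum_\theta\mu_s(\theta)u_2(\theta,s,a)$. For $s\in O$, the belief $\mu_s$ comes from $x$ by Bayes' rule.

A *solution* is a profile $z=(x,(\mu_s)_{s\notin O},\alpha)$ at which each $s\in O$ has positive probability and every agent uses only payoff-maximizing choices. A least-cost equilibrium whose set of on-path signals is $O$ is a solution.

**Definition 4.** A least-cost equilibrium is *nondegenerate* if, in this system:

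- (N1) every unused choice is strictly suboptimal;
- (N2) the indifference equations have a nonsingular Jacobian with respect to the mixtures on the given supports;
- (N3) neither $u_1(\theta,s,\alpha)$ nor $\bar u(\theta,s)$ equals $v^O_\theta$, for any $\theta$ and any $s\notin O$.

A game is *generic* if it has finitely many least-cost equilibria and all are nondegenerate.

**Proposition 1.** *(a) Every proper equilibrium outcome is a least-cost equilibrium outcome.*

*(b) The outcome of a nondegenerate least-cost equilibrium is a proper equilibrium outcome.*

*(c) For any $u_1,u_2$ and almost all $(\phi_1,\phi_2)$, the game with payoffs $u_1(\theta,s,a)+\phi_1(\theta,s)$ and $u_2(\theta,s,a)+\phi_2(s,a)$ is generic. In particular, almost all games are generic.*

*Proof of (a).* Take $\omega_k$-proper profiles that induce $(\pi_1^k,\alpha^k)\to(\pi_1,\alpha)$, and pass to a subsequence along which all Bayes beliefs converge. The limit is a Nash equilibrium.

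Suppose $c(\theta,s,\alpha)>c(\theta',s,\alpha)$. Let $f'$ send $s$ as type $\theta'$ and best respond to $\alpha^k$ as every other type. For large $k$, it earns strictly more than every $f$ with $f(\theta)=s$. Thus $\pi_1^k(s|\theta)\le|S|^{|\Theta|}\omega_k\,\pi_1^k(s|\theta')$, and $\mu_s(\theta)=0$.

If $a\notin\mathrm{BR}(\mu_s,s)$, then for large $k$ each $g$ with $g(s)=a$ is strictly improved by changing $g(s)$. So $\alpha_s(a)=0$. ∎

Parts (b) and (c) are proved in Appendix A.5.

### 5.3 Learning Implies Least-Cost Beliefs

For a Nash equilibrium with on-path Bayes beliefs $\mu_s$, define

$$\operatorname{risk}(\theta)=v(\theta,\alpha)-\max_{s\text{ on path}}\ \min_{a\in\mathrm{BR}(\mu_s,s)}u_1(\theta,s,a)\ \ge0.$$

The equilibrium, or its outcome, is *on-path strict* if the receiver has a unique best response to each on-path signal. In that case every type's risk is zero.

**Theorem 2.** *In any signaling game, every learning limit $(\pi_1,\alpha)$ is a Nash equilibrium. For each live signal $s$, there is a belief $\mu_s$ such that $\operatorname{supp}\alpha_s\subseteq\mathrm{BR}(\mu_s,s)$ and*

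$$\mu_s(\theta)>0\implies e(\theta,s,\alpha)\le\operatorname{risk}(\theta).$$

*If the sequence is log-balanced or the limit is on-path strict, the limit has the outcome of a least-cost equilibrium.*

*Proof.* Let $(\pi_1^k,\alpha^k)$ be the steady states. Lemma 3(i) shows that $\pi_1$ best responds to $\alpha$, and Lemma 4 shows that $\alpha$ best responds on the path. So the limit is Nash. On-path beliefs put weight only on types with zero cost.

Let $s$ be live and off path. By Lemma 3(ii), $\pi_1^k(s)\ge(1-\gamma_k)L_k/C$ for large $k$. Pass to a subsequence along which the Bayes beliefs after $s$ converge to some $\mu_s$. By Lemma 4, $\alpha_s$ best responds to $\mu_s$.

Suppose $e(\theta,s,\alpha)>\operatorname{risk}(\theta)$. Let $s^\circ$ attain the maximum in the definition of risk, and put $v^\circ=v(\theta,\alpha)-\operatorname{risk}(\theta)$. By the last sentence of Lemma 4, the hypotheses of Lemma 3(iv) hold at $\alpha^k$ for some fixed $\eta,B$ and all large $k$. The Bayes probability of $\theta$ after $s$ is therefore at most $C(\log L_k)^2/L_k$, which tends to zero. Along a log-balanced sequence, Lemma 3(iii) gives the same conclusion whenever $e(\theta,s,\alpha)>0$.

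For the last claim, it remains to treat off-path signals that are not live. At each such signal, replace the response and belief by a Nash equilibrium of $\Gamma_s$. This creates no profitable deviation and changes neither the values nor the outcome. ∎

In the toy example, pooling on **Out** has zero risk, and $\theta_H$ is the unique least-cost type for **In**. Every learning limit therefore has the other Nash outcome.

### 5.4 The Exact Set of Learning Outcomes

**Theorem 3.** *Fix a nondegenerate least-cost equilibrium. Along every log-balanced sequence, there are steady states whose outcomes converge to its outcome. If it is on-path strict, this holds along every sequence $(\delta_k,\gamma_k)\to(1,1)$, and its outcome is that of a patiently stable profile.*

The proof, in Appendix A.4, is a fixed-point index argument. It works for the given priors and does not tailor them to the equilibrium. We can now state the main result.

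**Theorem 4.** *Fix a generic signaling game, any regular priors, and any irreducible type process.*

*(a) Along every log-balanced sequence, the set of steady-state outcomes converges in Hausdorff distance to the set of proper equilibrium outcomes.*

*(b) An on-path strict outcome is patiently stable if and only if it is a proper equilibrium outcome. The same holds with patient stability replaced by being a limit along any given sequence $(\delta_k,\gamma_k)\to(1,1)$.*

*Proof.* By Proposition 1, the proper outcomes and the least-cost outcomes form the same finite set. Theorem 2 shows that the relevant limit points belong to this set. Theorem 3 shows that each relevant member of the set is approached. ∎

The restrictions derived for permanent types need not survive, as the next example shows.

**Example 1.** Change the toy example so that $\theta_L$ gets $-1$ from **In** regardless of the response. Let **Up** pay the receiver 2 against $\theta_H$ and $-1$ against $\theta_L$. Give him a strictly dominant response to **Out**, which still pays the sender 0.

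Now **In** is strictly dominated for $\theta_L$. Pooling on **Out** fails both the Intuitive Criterion of Cho and Kreps (1987) and the compatibility criterion of Fudenberg and He (2018). But against **Down**, a trial costs $\theta_L$ only 1 and costs $\theta_H$ 2. Pooling, with the belief that entrants are $\theta_L$, is thus a nondegenerate, on-path strict least-cost equilibrium. By Theorem 3 it is patiently stable for every irreducible $Q$. The sender experiments as $\theta_L$ to obtain information that she could use only as $\theta_H$. ◆

### 5.5 Learning Selects the Riley Outcome

Let types be productivities $\theta_{\min}<\dots<\theta_{\max}$. Signals are education levels in $[0,\bar s]$, and actions are wages in $[\theta_{\min},\theta_{\max}]$. Payoffs are

$$u_1=a-\psi(\theta,s),\qquad u_2=-(a-\theta)^2.$$

The function $\psi$ is continuous and strictly increasing in $s$, with $\psi(\theta,0)=0$ and $\psi(\theta,\bar s)>\theta_{\max}-\theta_{\min}$. For $s'>s$, the difference $\psi(\theta,s')-\psi(\theta,s)$ is strictly decreasing in $\theta$.

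In the *Riley outcome*, each type is paid her productivity. The lowest type chooses $0$. Each higher type $\theta$ chooses the least $s_\theta$ such that $\theta-\psi(\theta',s_\theta)\le\theta'-\psi(\theta',s_{\theta'})$ for all $\theta'<\theta$.

Game $n$ restricts education and wages to finite grids. The grids contain the endpoints of their intervals and come within $h_n$ of every point, where $h_n\to0$. We do not assume that these games are generic.

**Theorem 5.** *For each $n$, take any learning limit of game $n$, under any regular priors, any irreducible type process, and any relative rates of $\delta$ and $\gamma$. The outcomes converge weakly to the Riley outcome.*

Once Theorem 2 has restricted beliefs, the argument adapts the analysis of D1 in Cho and Kreps (1987) and Cho and Sobel (1990).

*Proof.* Pass to any subsequence along which the outcomes converge and the equilibrium payoffs $v_\theta^n$ converge to limits $v_\theta$. Put

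$$W(s)=\min_\theta\{v_\theta+\psi(\theta,s)\},$$

and let $\Theta(s)$ be the set of minimizers. Define $W_n$ in the same way from $v^n$. In game $n$, the excess cost of $s$ for $\theta$ is $v_\theta^n+\psi(\theta,s)-W_n(s)$. The expected wage after $s$ is at most $W_n(s)$, and $s$ is live exactly when $W_n(s)<\theta_{\max}$. Every best response is within $h_n$ of expected productivity, so each type's risk is at most $2h_n$.

**Step 1: $W(s)\ge\min\Theta(s)$ for all $s$.** This is immediate if $W(s)\ge\theta_{\max}$. Otherwise, take grid points $s_n\to s$. For large $n$ they are live, and by Theorem 2 the response to $s_n$ is optimal for a belief supported in $\Theta(s)$. Hence $W_n(s_n)\ge\min\Theta(s)-h_n$, and we take limits.

**Step 2: Wages equal productivity.** In the limit outcome, $a=v_\theta+\psi(\theta,s)=W(s)$ almost surely, and $a$ and $\theta$ have the same mean. Since $v_\theta\ge\theta_{\min}$, we also have $s<\bar s$. For any $s'>s$, single crossing and $\theta\in\Theta(s)$ imply $\min\Theta(s')\ge\theta$. Step 1 and continuity give $a=W(s)\ge\theta$. Equality of means forces $a=\theta$ almost surely. Each type therefore chooses a single level $s_\theta$, determined by $v_\theta=\theta-\psi(\theta,s_\theta)$.

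**Step 3: Separation has least cost.** The lowest type chooses $0$ because her payoff is at least $\theta_{\min}$. For a higher type $\theta$, the equality $W(s_\theta)=\theta$ gives $v_{\theta'}+\psi(\theta',s_\theta)\ge\theta$ for all $\theta'<\theta$. In particular, $s_\theta>0$. If all these inequalities were strict, then for $s$ slightly below $s_\theta$ we would have $W(s)<\theta\le\min\Theta(s)$, contrary to Step 1. So one of them binds, and $s_\theta$ is the Riley level. ∎

## 6 Discussion

The equal weights in Theorem 4 have a simple explanation. A sender pays for an experiment only when she makes it. If the cheapest type is rare, she must wait longer for it, but the price of each trial is unchanged. The predictions also depend on how utility is scaled across types. This is appropriate here, because one agent trades off her payoffs as different types.

Our characterization leaves one case open. If lifetimes grow faster than log-balance allows and the receiver mixes on the path, Theorem 2 gives only a necessary condition. Fudenberg and He (2026b) show that, with permanent types and very long lives, senders who mistakenly abandon their best signal can account for almost all uses of another one. We expect a similar effect here, but have not characterized it. Theorem 5 is unaffected, since on-path risk vanishes with the wage grid.

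We hold $Q$ fixed as patience grows. If instead the time between type changes grew as a power of the planning horizon, we conjecture that beliefs would be intermediate between ours and those of the permanent-type model. Finally, our results concern steady states, and do not show that a population reaches one from other initial conditions.

## A Appendix – Relegated Proofs

### A.1 Posterior Estimates

Fix a signal. Let $\nu_n$ be the sender's posterior over $x\in\Delta(A)$ after $n$ responses, and let $\hat x_n$ be their empirical distribution. Part (b) below is a bound of the kind proved by Diaconis and Freedman (1990).

**Lemma A.1.** *Let $\rho,\kappa\in(0,1]$. For every sequence of responses:*

*(a) The likelihood of the first $n$ responses under any $x$ is at most $C(n+1)^C$ times their prior probability.*

*(b) For $n\ge1$, $\nu_n(|x-\hat x_n|>\rho)\le C(n+1)^Ce^{-2n\rho^2}$, with $C$ independent of $\rho$. Also $\int|x-\hat x_n|\,d\nu_n\le Cn^{-1/3}$.*

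*(c) There is $C_1=C_1(\rho)\ge1$ such that $\nu_n(x(a)\ge1-\rho)\ge e^{-C_1N}$ for all $a$ and all integers $N>n$.*

*If the responses are i.i.d. from $x^*$, then uniformly in $x^*$:*

*(d) The error $d_n=\int|x-x^*|\,d\nu_n$ exceeds $\kappa$ with probability at most $Ce^{-n\kappa^2/2}$ when $n\ge C\kappa^{-3}$. The number of $n$ with $d_n>\kappa$ has $L^2$ norm at most $C\kappa^{-3}$.*

*(e) The random variable $\sup_n1/\nu_n(|x-x^*|\le\rho)$ has a bounded moment of order $1+\rho/2$.*

*Proof.* For any $x$ and $r\in(0,1]$, the set $(1-r)x+r\Delta(A)$ has prior mass at least $r^C/C$. Indeed, its volume is proportional to $r^{|A|-1}$, and on a fixed fraction of it every coordinate is at least $r/(2|A|)$. On this set, the likelihood is at least $(1-r)^n$ times the likelihood at $x$. Taking $r=1/(n+1)$ proves (a).

The likelihood ratio of $x$ to $\hat x_n$ is $\exp(-n\,\mathrm{KL}(\hat x_n\|x))$. So (a) and Pinsker's inequality give the first claim in (b). Setting $\rho=n^{-1/3}$ gives the second.

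For (c), restrict attention to those $x$ with $x(a)\ge1-\rho$ and all coordinates at least $\rho/(2|A|)$. They have positive prior mass and likelihood at least $(\rho/(2|A|))^n$.

For (d), part (b) shows that $d_n\le|\hat x_n-x^*|+\kappa/2$ when $n\ge C\kappa^{-3}$. Apply Hoeffding's inequality, and then sum the $L^2$ norms of the indicators.

For (e), the term $n=0$ is bounded by the prior mass estimate. For $n\ge1$, put $x^\circ=(1-\rho/2)x^*+(\rho/2)\hat x_n$ and $r=\rho/(2n)$. The set $(1-r)x^\circ+r\Delta(A)$ lies within $\rho$ of $x^*$. Convexity of KL therefore gives

$$\frac1{\nu_n(|x-x^*|\le\rho)}\le Cn^C\exp\big((1-\rho/2)\,n\,\mathrm{KL}(\hat x_n\|x^*)\big).$$

By (b), the left side is at most 2 when $n$ exceeds a constant and $|\hat x_n-x^*|\le\rho/2$. There are at most $(n+1)^{|A|}$ empirical distributions $\hat x$, and each has probability at most $\exp(-n\,\mathrm{KL}(\hat x\|x^*))$. So each remaining pair $(n,\hat x)$ contributes at most

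$$Cn^C\exp\big(-\tfrac{\rho^2}4\,n\,\mathrm{KL}(\hat x\|x^*)\big)$$

to the moment. For these pairs, either $n$ is bounded or $\mathrm{KL}(\hat x\|x^*)\ge\rho^2/2$. The total is bounded. ∎

### A.2 Proof of Lemma 3

Set $\rho=\eta/(50H)$, and take $\beta$ close enough to 1 throughout. Define

$$h_t=\mathbb P(c(\theta_t,s_t,\tilde\alpha)\ge\rho\mid y_t,\theta_t),$$

the sender's own probability that she is making a sizable mistake. Let $\Phi(y,\theta)=\mathbb E\sum_t\beta^th_t$, starting from $(y,\theta)$.

**Lemma A.2.** *There is $D=CL\ge1$ such that $0\le\Phi\le D$ at every state.*

*Proof.* We first claim that for every $f:\Theta\to S\setminus\{s\}$,

$$b(\theta,s,y)\le\varepsilon^{-1}\,\mathbb P\big(u_1(\theta',s,\tilde\alpha)>u_1(\theta',f(\theta'),\tilde\alpha)\text{ for some }\theta'\ \big|\ y\big).\tag{3}$$

A sender who lacks an extra observation of $s$ can imitate one who has it. She draws a fictitious $\alpha'_s$ from her posterior and uses it to simulate the extra observation and all later responses to $s$. When the optimal policy for the simulated history calls for $s$, she actually sends $f(\theta_t)$ and discards the response.

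By independence across signals, $\alpha'=(\alpha'_s,\tilde\alpha_{-s})$ has the same law as $\tilde\alpha$. The simulated play therefore earns the better-informed sender's value. Her actual expected payoff in each period is at least the simulated one, unless $\alpha'$ lies in the event in (3). On that event she loses at most $1/\varepsilon$ in total. This proves (3).

Now put $\xi=\rho/(28H)$, and apply Lemma 2 with $N$ a large multiple of $L$. At any history $y^+$ of the observer, with empirical frequencies $\hat\alpha$, we have $\mathbb E[\|\tilde\alpha-\hat\alpha\|\mid y^+]\le\xi$ and $\mathbb P(\|\tilde\alpha-\hat\alpha\|>\xi\mid y^+)\le\varepsilon^2$. In particular, $w(y^+)\le2\xi$.

If $\min_{\theta'}c(\theta',s,\hat\alpha)\le2\xi$, Lemma 1 gives $b(\theta,s,y^+)\le8H\xi$. Otherwise, let $f$ be a best response to $\hat\alpha$. Then (3) gives $b(\theta,s,y^+)\le\varepsilon\le\xi$. In both cases, (1) yields $G(\theta,s,y^+)\ge c(\theta,s,\hat\alpha)-12H\xi$.

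Hence $c(\theta,s,\tilde\alpha)\ge\rho$ and $\|\tilde\alpha-\hat\alpha\|\le\xi$ together imply $G\ge\rho/2$. By Lemma 2, $\Phi\le(2/\rho)(|S|N+H)+\varepsilon$. ∎

Fix $\alpha$. Let $d_{s,n}$ be the error in Lemma A.1(d) for signal $s$. Let $Z(\kappa)$ be the number of pairs $(s,n)$ with $d_{s,n}>\kappa$. Let $\mathcal F_t$ be the sender's information when she chooses $s_t$.

**Lemma A.3.** *Let $J\subseteq\{0,\dots,T-1\}$ be a random set with $\{t\in J\}\in\mathcal F_t$. Let $I$ be the number of maximal intervals in $J$. For every $\kappa\in(0,1]$,*

$$\mathbb E_\alpha\sum_{t\in J}h_t\le D\,\mathbb E_\alpha\big[I+(\varepsilon+\kappa)|J|+Z(\kappa)\mathbf 1_{J\ne\emptyset}\big].$$

*Proof.* Write $\Phi_t=\Phi(y_t,\theta_t)$, so that $h_t=\Phi_t-\beta\,\mathbb E[\Phi_{t+1}\mid\mathcal F_t]$. The subjective and true laws of the next response differ in total variation by at most $d^t:=d_{s_t,n_{s_t}(y_t)}$. Thus

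$$h_t\le\Phi_t-\mathbb E_\alpha[\Phi_{t+1}\mid\mathcal F_t]+D(\varepsilon+d^t).$$

Multiply by $\mathbf 1_{t\in J}$, sum, and take expectations. The differences $\Phi_t-\Phi_{t+1}$ telescope to at most $D$ on each interval. Each pair $(s,n)$ is used at most once, so $d^t>\kappa$ in at most $Z(\kappa)$ periods. ∎

Given an integer $1\le N\le L$, call $s$ *known* at $y$ if $n_s(y)\ge N$ and $d_{s,n_s(y)}\le\rho/|S|$. Let $\check\alpha$ be $\tilde\alpha$ with each known component replaced by the true $\alpha_s$. Then $\mathbb E[\|\check\alpha-\tilde\alpha\|\mid y]\le\rho$.

Call $y$ *$(p,r)$-settled* if each type $\theta$ has a known signal $s^\theta$, her *witness*, such that

$$\mathbb P\big(c(\theta,s^\theta,\check\alpha)>r\mid y\big)<p.$$

**Lemma A.4.** *Let $\varepsilon^{1/2}\le p\le1$, $r\ge5\rho$, and $T_0\ge0$. Let $J$ be the set of $t\ge T_0$ at which $y_t$ is not $(p,r)$-settled. Then*

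$$\mathbb E_\alpha|J|\le C(L/p)^4\,\mathbb P_\alpha(J\ne\emptyset)^{1/2}.$$

*Proof.* Fix $\theta$ and a finite $T$. Let $J'$ consist of the periods $T_0\le t<T$ in which $\theta$ has no witness. Let $I$ count its maximal intervals, and let $V$ count its periods with $\theta_t=\theta$.

Put $Z_0=|S|N+Z(\rho/|S|)$, which has $L^2$ norm at most $CL$. An unknown signal is sent at most $Z_0$ times. The existence of a witness can change only when the signal sent is unknown just before or just after it is sent. So $I\le(2Z_0+1)\mathbf 1_{J\ne\emptyset}$.

Suppose $t\in J'$, $\theta_t=\theta$, and $s_t$ is known. The event $c(\theta,s_t,\check\alpha)>r$ has posterior probability at least $p$ and depends only on unknown components. The event $\|\check\alpha-\tilde\alpha\|\le2\rho$ has posterior probability at least $1/2$ and depends only on known components. Together they imply $c(\theta,s_t,\tilde\alpha)\ge\rho$. Therefore $h_t\ge p/2$, and

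$$V\le\frac2p\sum_{t\in J'}h_t+Z_0\mathbf 1_{J\ne\emptyset}.$$

From the start of each interval of $J'$, and from each period counted by $V$, the conditional expected time until the next visit to $\theta$ is at most $H$. These stretches cover $J'$, so $\mathbb E_\alpha|J'|\le H\,\mathbb E_\alpha(I+V)$.

Apply Lemma A.3 with $\kappa=p/(8HD)$. The resulting coefficient of $\mathbb E_\alpha|J'|$ on the right side is $2HD(\varepsilon+\kappa)/p\le1/2$. Move that term to the left. By Cauchy–Schwarz and Lemma A.1(d),

$$\mathbb E_\alpha|J'|\le C(L/p)(L+\kappa^{-3})\,\mathbb P_\alpha(J\ne\emptyset)^{1/2}.$$

Let $T\to\infty$ and sum over $\theta$. ∎

We now prove Lemma 3.

**Step 1: Choices at settled histories.** Suppose $y$ is $(p,6\rho)$-settled with $p\le\rho$, and that $\theta$ sends a known signal $s$ there. We claim that, for any choice of witnesses,

$$u_1(\theta,s^\theta,\alpha)-u_1(\theta,s,\alpha)\le\min_{\theta'}c(\theta',s,\alpha)+38H\rho.\tag{4}$$

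For each $\theta'$ we have $\mathbb E[c(\theta',s^{\theta'},\check\alpha)\mid y]\le7\rho$, so $w(y)\le9\rho$. Since both $s$ and $s^{\theta'}$ are known,

$$c(\theta',s,\check\alpha)=c(\theta',s^{\theta'},\check\alpha)+u_1(\theta',s^{\theta'},\alpha)-u_1(\theta',s,\alpha).$$

It follows that $\bar c(\theta',s,y)\le c(\theta',s,\alpha)+9\rho$, and that $\bar c(\theta,s,y)$ is at least the left side of (4) minus $2\rho$. Substituting into (2) with $G=0$ proves (4).

**Step 2: Settling for good.** Let $C_1$ be as in Lemma A.1(c). For $1\le N\le L/(8C_1)$, let $\tau_N$ be the first time the history is $(e^{-C_1N},5\rho)$-settled. Lemma A.4 gives

$$\mathbb E_\alpha\tau_N\le CL^4e^{4C_1N}\le CL^4\varepsilon^{-1/2}.\tag{5}$$

At time $\tau_N$, the witnesses satisfy

$$
\begin{aligned}
\bar u(\theta,s)&\le u_1(\theta,s^\theta,\alpha)+6\rho&&\text{if }n_s<N,\\
u_1(\theta,s,\alpha)&\le u_1(\theta,s^\theta,\alpha)+5\rho&&\text{if }s\text{ is known.}
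\end{aligned}\tag{6}
$$

If the first inequality failed, Lemma A.1(c) would give $c(\theta,s^\theta,\check\alpha)>5\rho$ with probability at least $e^{-C_1N}$. If the second failed, that event would be certain.

Let $\mathcal G(N,T)$ be the event that $\tau_N\le T$ and that $d_{s,n}\le\rho/|S|$ for all $s$ and all $n\ge N$. On this event, a signal is known exactly when $n_s\ge N$. By (6), the witnesses at $\tau_N$ then satisfy $c(\theta,s^\theta,\alpha)\le6\rho$. At every later date they also satisfy $c(\theta,s^\theta,\check\alpha)\le6\rho$ with certainty. So on $\mathcal G(N,T)$, every history from $T$ onward is $(p,6\rho)$-settled for every $p>0$. By (5) and Lemma A.1(d),

$$\mathbb P_\alpha(\mathcal G(N,T)^c)\le CL^4e^{4C_1N}/T+Ce^{-N/C}.$$

Let $M_T$ and $q$ be as in Theorem 1, with threshold $\eta/2$. We use two scales.

- Choose $N_1$ to be a large multiple of $\log L$, and then $T_1$ to be a large power of $L$. We can do so in such a way that $\mathcal G_1=\mathcal G(N_1,T_1)$ fails with probability at most $L^{-m}$, where $m=\max\{8,2q/(q-1)\}$.
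- Put $N_2=\lfloor L/(8C_1)\rfloor$ and $T_2=\lceil1/\varepsilon\rceil$. Then $\mathcal G_2=\mathcal G(N_2,T_2)$ fails with probability at most $\varepsilon^{\zeta'}$, for some constant $\zeta'\in(0,1)$.

**Step 3: Part (i).** Apply Lemma A.3 with $J=\{0,\dots,T-1\}$ and $\kappa=T^{-1/4}$. This gives $\mathbb E_\alpha\sum_{t<T}h_t\le CL(\varepsilon T+T^{3/4})$. Summing by parts and using $1-\gamma\le\varepsilon$, we get

$$(1-\gamma)\sum_t\gamma^t\,\mathbb E_\alpha h_t\le CL\varepsilon^{1/4}.$$

Let $X=\sup_t1/\mathbb P(\|\tilde\alpha-\alpha\|\le\rho\mid y_t)$, which has bounded mean by Lemma A.1(e). The indicator of $c(\theta_t,s_t,\alpha)\ge\eta$ is at most $(Xh_t)^{1/2}$. By Cauchy–Schwarz, $(1-\gamma)\mathcal N_\alpha(\theta,s)\le(CL\varepsilon^{1/4})^{1/2}\le\varepsilon^{1/9}$.

**Step 4: Part (ii).** By (6), $s$ has been sent at least $N_2$ times by date $\tau_{N_2}$. By (5), $\mathbb E_\alpha\gamma^{\tau_{N_2}}\ge1-\varepsilon\,\mathbb E_\alpha\tau_{N_2}\ge1/2$. Thus $\sum_{\theta'}\mathcal N_\alpha(\theta',s)\ge N_2/2$.

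**Step 5: Part (iii).** On $\mathcal G(N,T)$, suppose $\theta$ sends $s$ at a date $t\ge T$ when $s$ is known. Then (4) and $c(\theta,s^\theta,\alpha)\le6\rho$ give $e(\theta,s,\alpha)\le44H\rho<\eta$, a contradiction. So on this event she sends $s$ as type $\theta$ at most $M_T+N$ times in all. Therefore

$$\sum_t\gamma^t\mathbf 1_{\theta_t=\theta,\,s_t=s}\le(M_{T_1}+N_1)+\mathbf 1_{\mathcal G_1^c}(M_{T_2}+N_2)+\mathbf 1_{\mathcal G_2^c}\,(1-\gamma)\sum_{T\ge1}\gamma^{T-1}M_T.$$

Apply Theorem 1 and Hölder's inequality. The first term has expectation at most $C(\log L)^2$. The second has expectation at most $CL^{2-m(1-1/q)}\le C$. The third has expectation at most

$$C\,\varepsilon^{\zeta'(1-1/q)}\,\frac{\varepsilon}{1-\gamma}\,\log^2\frac1{1-\gamma}.$$

This is bounded when $1-\gamma\ge\varepsilon^{1+\zeta}$, where $\zeta=\zeta'(1-1/q)/2$.

**Step 6: Part (iv).** We may assume $B(1-\gamma)\le\rho$. Then $0<v^\circ\le\bar u(\theta,s^\circ)$ and $u_1(\theta,s^\circ,\alpha)\ge v^\circ-\rho$. In particular, $e(\theta,s,\alpha)\ge\eta/2$.

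Choose a constant $n_0\ge1/\rho$ so large that every posterior based on at least $n_0$ responses puts mass at least $1/2$ within $\rho$ of the empirical distribution. Set $p=\min\{\rho,e^{-C_1n_0}\}$ and $N=N_1$. Let $\mathcal B$ be the event that, for some $n\ge n_0$, more than $\rho n$ of the first $n$ responses to $s^\circ$ would pay $\theta$ less than $v^\circ$. Then

$$\mathbb P_\alpha(\mathcal B)\le\sum_{n\ge n_0}2^n\big(B(1-\gamma)\big)^{\rho n}\le C(1-\gamma).$$

Outside $\mathcal B$, every history satisfies $\mathbb P(u_1(\theta,s^\circ,\check\alpha)\ge v^\circ-2\rho\mid y_t)\ge p$. If $s^\circ$ is known, the event is certain. If it is unknown, use Lemma A.1(c) when $n_{s^\circ}<n_0$, and the choice of $n_0$ otherwise.

So outside $\mathcal B$, at any $(p,6\rho)$-settled history, $u_1(\theta,s^\theta,\alpha)\ge v^\circ-8\rho$. If $\theta$ sent $s$ there while $s$ was known, (4) would give $\eta\le46H\rho$, which is false. Hence she sends $s$ as type $\theta$ only before $T_1$, or while $s$ is unknown, or at an unsettled date from $T_1$ onward. Dates of the last kind exist only on $\mathcal G_1^c$. By Lemma A.4,

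$$\mathcal N_\alpha(\theta,s)\le\mathbb E_\alpha M_{T_1}+N_1+\mathbb E_\alpha Z(\rho/|S|)+CL^{4-m/2}+\frac{\mathbb P_\alpha(\mathcal B)}{1-\gamma}\le C(\log L)^2.\qquad∎$$

### A.3 Proof of Lemma 4

Suppose a receiver of age $t$ has seen type $\theta$ in $n_\theta$ matches, and has seen her send $s$ in $n_{\theta s}$ of them. Let his prior about $\theta$'s play be $f$ times a Dirichlet density with parameters $(a_{\theta s'})_{s'}$. His posterior mean of $\pi_1(s|\theta)$ is

$$\frac{n_{\theta s}+a_{\theta s}}{n_\theta+\sum_{s'}a_{\theta s'}}$$

times the ratio of the means of $f$ under two Dirichlet distributions whose parameters differ by one observation. These distributions have variances $O(1/n_\theta)$, and their means are $O(1/n_\theta)$ apart. Since $f$ is continuous and positive, the ratio tends to 1 uniformly as $n_\theta\to\infty$.

His belief after $s$ is proportional to $\lambda(\theta)$ times this posterior mean. Best responses to beliefs near $\mu$ lie in $\mathrm{BR}(\mu,s)$. Write $\mu^k$ for the Bayes belief under $\pi_1^k$. There are thus $\xi,t_0>0$ such that, for large $k$, he chooses from $\mathrm{BR}(\mu,s)$ whenever $t\pi_1^k(s)\ge t_0$ and

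$$\Big|\frac{n_\theta}t-\lambda(\theta)\Big|\le\xi,\qquad\Big|\frac{n_{\theta s}}{t\pi_1^k(s)}-\mu^k(\theta)\Big|\le\xi\qquad\text{for all }\theta.$$

By Chebyshev's inequality, these conditions fail with probability $O(1/(t\pi_1^k(s)))$. Under the age distribution, $t\pi_1^k(s)\to\infty$ in probability. This proves the first claim.

If $\pi_1^k(s)$ is bounded away from zero, Hoeffding's inequality makes the failure probability exponentially small in $t$, uniformly in large $k$. Averaging with weights $(1-\gamma_k)\gamma_k^t$ proves the second claim. ∎

### A.4 Proof of Theorem 3

Fix a nondegenerate least-cost equilibrium $(\pi_1^*,\alpha^*,\mu^*)$. Let $O$ be its on-path signals, and let $O'$ be its live off-path signals. Call the remaining signals *dead*. We prove a lemma that applies both to learning and to properness.

**Lemma A.5.** *Let $F_k^1:\Pi_2\to\Pi_1$ and $F_k^2:\Pi_1\to\Pi_2$ be continuous, and let $0<m_k\to0$. Suppose the following hold along every subsequence.*

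*(F1) If $\alpha^k\to\alpha$, every limit point of $F_k^1(\alpha^k)$ best responds to $\alpha$. Each signal that is live at $\alpha$ eventually has probability at least $m_k$ under $F_k^1(\alpha^k)$.*

*(F2) If $\pi_1^k(s)\ge m_k$ and the Bayes beliefs after $s$ converge to $\mu$, then $F_k^2(\pi_1^k)(\mathrm{BR}(\mu,s)|s)\to1$.*

*(F3) Suppose $\pi_1^k\to\pi_1^*$ and $\alpha^k\to\alpha$, with $v(\cdot,\alpha)=v(\cdot,\alpha^*)$. Suppose also that $\alpha^k_{s'}(a)\le F_k^2(\pi_1^k)(a|s')$ whenever $s'\in O$ and $\alpha^*_{s'}(a)=0$. If $s$ is live at $\alpha$ and $e(\theta,s,\alpha)>0$, then the Bayes probability of $\theta$ after $s$ under $F_k^1(\alpha^k)$ tends to zero.*

*Then the equations $\pi_1=F_k^1(\alpha)$ and $\alpha=F_k^2(\pi_1)$ have solutions whose outcomes converge to that of $(\pi_1^*,\alpha^*)$.*

We use the fixed-point index on compact convex sets (Granas and Dugundji, 2003). It is invariant under homotopies that have no fixed points on the relative boundary of the domain. It is unchanged when a map whose image lies in a face is restricted to that face. It is $\pm1$ at a relatively interior fixed point where the identity minus the derivative is nonsingular. A nonzero index implies a fixed point.

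*Proof.* **Step 1: A neighborhood.** Let $\mathcal Z$ be the product of simplices with coordinates $z=(x,(\mu_s)_{s\in O'},\alpha)$. Call the types, the selectors at $O'$, and the responders at $O\cup O'$ *active*. Let $U_i(z)$ be active agent $i$'s payoff vector in the auxiliary system, and let $z^*$ be the given equilibrium.

The Jacobian in (N2) is block triangular. One block is for the on-path variables $(x,(\alpha_s)_{s\in O})$, and there is one for each off-path pair $(\mu_s,\alpha_s)$. Each diagonal block is square and hence nonsingular. With (N1), this shows that the on-path variables are locally unique. Given their values, so is each off-path pair.

Let $\mathcal V\subseteq\mathcal Z$ restrict the active coordinates to a small relatively open neighborhood of $z^*$, leaving responses to dead signals free. Take it small enough that these uniqueness statements hold on $\overline{\mathcal V}$ and that each $s\in O$ has positive probability there. By (N3), we may also assume that on $\overline{\mathcal V}$ every signal outside $O$ is strictly suboptimal for all types, and every signal in $O'$ is live.

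**Step 2: A reference map.** For active $i$, let $P_i(z)$ be the Euclidean projection of $z_i+U_i(z)$ onto $i$'s simplex, as in Gül, Pearce, and Stacchetti (1993). For dead $s$, let $P$ return $\alpha_s^*$. The projection inequality gives

$$\langle U_i(z),P_i(z)-z_i\rangle\ge\|P_i(z)-z_i\|_2^2,$$

and $P_i(z)=z_i$ exactly when $z_i$ is optimal.

By (N1), after shrinking $\mathcal V$, the map $P$ sends $\overline{\mathcal V}$ into the face with the supports of $z^*$. On that face, $P_i(z)-z_i$ is the orthogonal projection of $U_i(z)$ onto the tangent space. Its derivative is nonsingular by Step 1. So $P$ has index $\pm1$ on $\mathcal V$.

**Step 3: A map whose fixed points solve the equations.** Given $z\in\overline{\mathcal V}$, put $\sigma=F_k^1(\alpha)$. Define a sender strategy $\pi_1^z$ by

$$
\pi_1^z(s|\theta)=
\begin{cases}
\sigma(s)\mu_s(\theta)/\lambda(\theta),&s\in O',\\
\sigma(s|\theta),&s\text{ dead},\\
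x_\theta(s)\big(1-\sum_{s'\notin O}\pi_1^z(s'|\theta)\big),&s\in O.
\end{cases}
$$

Let $\Psi_k(z)\in\mathcal Z$ have three components: $\sigma$ conditioned on $O$ for each type, the Bayes beliefs of $\sigma$ at $O'$, and $F_k^2(\pi_1^z)$.

By (F1) and compactness, $\sigma(S\setminus O)\to0$ uniformly on $\overline{\mathcal V}$, while $\sigma(s)\ge m_k$ on $O'$ for large $k$. So $\Psi_k$ is well defined and continuous for large $k$. At a fixed point, $\pi_1^z=\sigma$, and $(\sigma,\alpha)$ solves the equations.

**Step 4: The homotopy.** Suppose $z^k=t_k\Psi_k(z^k)+(1-t_k)P(z^k)$, with $z^k\in\overline{\mathcal V}$ and $t_k\in[0,1]$. Pass to a subsequence along which $z^k\to z$, $t_k\to t$, and $\Psi_k(z^k)\to z'$. For each active agent,

$$0=t\,\langle U_i(z),z'_i-z_i\rangle+(1-t)\,\langle U_i(z),P_i(z)-z_i\rangle.$$

If $z'_i$ is optimal at $z$, both inner products are nonnegative, and either one vanishes only if $z_i$ is optimal. So $z_i$ is then optimal too.

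By (F1) and (F2), this applies to the types and the active responders. The on-path variables of $z$ therefore equal those of $z^*$. In particular, $\pi_1^{z^k}\to\pi_1^*$ and $v(\cdot,\alpha)=v(\cdot,\alpha^*)$. Since $P$ puts no weight outside the supports of $z^*$, the remaining hypothesis of (F3) holds. The argument now applies to the selectors as well. All active coordinates of $z$ therefore equal those of $z^*$.

It follows that for large $k$ the homotopy has no fixed point on the relative boundary of $\mathcal V$. So $\Psi_k$ has index $\pm1$ and has a fixed point. The same argument shows that the outcomes of these fixed points converge as claimed. ∎

To prove Theorem 3, let $F_k^1,F_k^2$ be the aggregate responses at $(\delta_k,\gamma_k)$, and put $m_k=(1-\gamma_k)\sqrt{L_k}$. Lemma 3(i) and (ii) give (F1), and Lemma 4 gives (F2). Along a log-balanced sequence, Lemma 3(ii) and (iii) give (F3).

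Suppose instead that the equilibrium is on-path strict. In (F3), let $s^\circ$ be an equilibrium signal of $\theta$ and put $v^\circ=v(\theta,\alpha^*)$. By Lemma 4 and the hypothesis of (F3), $\alpha^k_{s^\circ}$ puts probability $O(1-\gamma_k)$ outside the equilibrium response. So Lemma 3(ii) and (iv) give (F3) along every sequence.

In this case the distance from the equilibrium outcome to the set of steady-state outcomes tends to zero as $(\delta,\gamma)\to(1,1)$. Choose closest steady states and take convergent subsequences, first in $\gamma$ and then in $\delta$. This gives a patiently stable profile with the required outcome. ∎

### A.5 Proof of Proposition 1(b) and (c)

**Part (b).** Let $n$ bound each player's number of pure strategies. Take $\omega_k\to0$ in $(0,1)$, and put $m_k=\omega_k^n/n$. Given the opponent's behavior strategy, consider player $i$'s mixed strategies that put at least $m_k$ on each pure strategy and satisfy the $\omega_k$-proper inequalities. Let $B_k^i$ be the set of behavior strategies they induce. As in Myerson (1978), the correspondence $B_k^i$ has nonempty convex values and a closed graph.

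By Cellina's (1969) theorem, such a correspondence admits continuous maps into the convex hull of its range whose graphs lie in any prescribed neighborhood of its graph. For each $j\ge1$, choose such a map $F_{k,j}^i$ within distance $m_k/(kj)$.

For any choice of $j(k)$, these maps satisfy (F1)–(F3). Indeed, every signal has probability at least $m_k$ under $F^1_{k,j}$. For signals of this probability, the approximation changes Bayes beliefs by $O(1/k)$. Pure strategies that are strictly suboptimal in the limit get vanishing weight. The comparisons in the proof of part (a) then give (F2) and (F3).

Lemma A.5 applies to every choice of $j(k)$. So the distance from the given outcome to the nearest fixed-point outcome of $(F_{k,j}^1,F_{k,j}^2)$ tends to zero as $k\to\infty$, uniformly in $j$. For fixed $k$, let $j\to\infty$ and use the closed graphs. This yields an $\omega_k$-proper profile whose outcome is within $o(1)$ of the given one. A convergent subsequence of these profiles gives the required proper equilibrium.

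**Part (c).** We follow the approach of Harsanyi (1973). Fix $O$ and a support for each agent in the auxiliary system. On the manifold of profiles with these supports, the list of all agents' payoffs is smooth in $(z,\phi)$. Its derivative in $\phi$ is onto, for the following reasons.

- The parameter $\phi_2(s,a)$ shifts only responder $s$'s payoff from $a$.
- For $s\notin O$, the parameter $\phi_1(\theta,s)$ shifts only selector $s$'s payoff from $\theta$.
- For $s\in O$, it shifts type $\theta$'s payoff from $s$, and otherwise affects only selectors.

By the transversality theorem, (N2) holds at all solutions for almost every $\phi$.

A failure of (N1) adds one more indifference equation. A failure of (N3) fixes the level of one selector payoff, up to a smooth term that does not depend on $\phi$. In either case the enlarged system still has a derivative in $\phi$ that is onto, and it has more equations than the manifold has dimensions. For almost every $\phi$ it has no solution.

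There are finitely many choices of $O$ and supports. For each choice, the solutions form a discrete semialgebraic set, which is finite. This proves the first claim. The claim about almost all games follows from Fubini's theorem. ∎
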